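\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RE}{\operatorname{RE}}
\newcommand{\OV}{\operatorname{OV}}

\begin{document}
\begin{center}
{\bf\Large Directed Networks Accelerate Network Gradient Descent:\\[2pt] The Exact Rate for Locally Over-Parameterized Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how fast network gradient descent (NGD) converges when every client holds fewer observations than there are parameters. Let $\kappa=p/n$ be the ratio of the dimension to the local sample size. Existing guarantees restrict the learning rate to order $1/\kappa$ on every network, so they need order $\kappa$ iterations. For linear regression with a high-dimensional Gaussian design, we characterize the convergence rate exactly on an arbitrary network, and we then optimize over networks. Among all networks of in-degree $D\ge2$, the largest stable learning rate and the largest contraction per iteration are both $\{1+o(1)\}\sqrt{(D-1)/\kappa}$. The optimum is attained by tree-like directed networks. The network alone therefore gives a square-root acceleration, with no change to the algorithm. One short cycle destroys this gain. In particular, every undirected network of degree $D$ needs order $\kappa/(D\log\kappa)$ iterations. Up to logarithmic factors, the acceleration also holds in finite samples, for heterogeneous sub-Gaussian designs and general loss functions, even with one observation per client. It is compatible with full statistical efficiency.
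\end{abstract}

\section{INTRODUCTION}

This article concerns the speed of the most basic algorithm for decentralized federated learning. In each iteration, a client averages the estimates of its neighbours and then takes one gradient step on its own data. The method goes back to Nedi\'c and Ozdaglar (2009). Wu, Huang and Wang (2022) call it network gradient descent (NGD) and develop its statistical theory on directed networks. They find that the network governs statistical efficiency, whereas numerical convergence can be secured by the learning rate alone.

Their convergence theorem assumes that the local sample size $n$ exceeds the dimension $p$. They also raise the \emph{locally over-parameterized} problem $n<p<N$, where $N$ is the whole sample size. There they verify convergence for two special networks and a sufficiently small learning rate. This regime is natural when the clients are many and small, and it has a difficulty of its own. Put $\kappa=p/n$. Even if the global loss is perfectly conditioned, each local loss has curvature of order $\kappa$ in some directions and zero in the others. The classical condition on the learning rate then reads $\alpha=O(1/\kappa)$, and NGD needs order $\kappa$ iterations. This leaves three questions. How large can the learning rate really be? How does the answer depend on the network? Which network is best?

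Table 1 compares the earlier work. Analyses for fixed local losses bound the learning rate by a constant divided by the largest local curvature. This is so on undirected networks (Yuan, Ling and Yin, 2016; Koloskova et al., 2020; Larsson and Michelusi, 2025; Versini, Mangold and Dieuleveut, 2026) and on directed ones (Wu et al., 2022; see also Liang et al., 2026, for push-sum). The closest work to ours is that of Vogels, Hendrikx and Jaggi (2022). They solve a Gaussian model in which every client draws a \emph{fresh} observation in every iteration, and they show that averaging over an undirected network then permits larger learning rates. The idea that a network can enlarge the learning rate is theirs. NGD, however, reuses the same data indefinitely. We show that reuse largely removes the benefit on undirected networks, and that suitable directed networks restore it.

\begin{table}[h]\centering\small
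\caption{Learning rates covered for a constant step, with $\kappa=p/n$ and in-degree $D$.}
\begin{tabular}{llll}\hline
Literature&Data&Network&Learning rate\\\hline
Yuan et al.\ (2016) and successors&fixed&undirected&$O(1/\kappa)$\\
Wu et al.\ (2022)&fixed&directed&$O(1/\kappa)$\\
Vogels et al.\ (2022)&fresh&undirected&depends on the network\\
This article&fixed&arbitrary&exact; optimum $\sim\sqrt{(D-1)/\kappa}$\\\hline
\end{tabular}
\end{table}

The mechanism is the following. A long gradient step overshoots along the client's own predictors. In high dimensions these directions are nearly orthogonal to the predictors of the other clients, who pass the overshoot on and dilute it. The overshoot is strongly amplified only if it travels around a cycle and returns to the client that produced it. On an undirected network it returns after two steps. On a directed network it can be kept away until it is harmless. A similar self-interaction is removed by the Onsager term in approximate message passing (Bayati and Montanari, 2011). Here the network removes it.

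We make three contributions. First, we reduce the convergence rate on any network of $M$ clients to a system of $M$ scalar equations. Second, we use this system to find the optimal network, including the leading constant, and to separate directed from undirected networks by an almost quadratic factor. Third, we prove finite-sample versions of the acceleration for general losses, and we show that it does not cost statistical efficiency. All our optimality statements concern NGD with a common constant learning rate. Other algorithms reduce the dependence on local curvature by momentum (Scaman et al., 2017), or make it logarithmic by communicating several times per gradient step (Ye et al., 2023).

Section 2 presents the results. Section 3 evaluates the formulas, and Section 4 discusses their scope. The proofs are collected in the Appendix.

\section{METHODOLOGY}

\subsection{Network Gradient Descent}

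There are $M$ clients and $N=Mn$ observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$. Client $m$ holds the $n$ observations indexed by $\mathcal S_{(m)}$. Let $a_{mj}=1$ if client $m$ receives information from client $j$, and $a_{mj}=0$ otherwise. The in-degree is $d_m=\sum_ja_{mj}\ge1$, and the weighting matrix $W$ has entries $w_{mj}=a_{mj}/d_m$. A \emph{walk} moves from $m$ to $j$ when $w_{mj}>0$. The \emph{girth} is the length of the shortest closed walk. Self-loops are allowed and count as cycles of length one. Theorems 1--3 remain true for any stochastic matrix $W$, with the in-degree read as the number of nonzero entries in a row.

With local losses $\mathcal L_{(m)}$ and learning rate $\alpha>0$, the NGD iteration is
\begin{equation}\label{ngd}
\widetilde\theta^{(t,m)}=\sum_jw_{mj}\wh\theta^{(t,j)},\qquad
\wh\theta^{(t+1,m)}=\widetilde\theta^{(t,m)}-\alpha\dot{\mathcal L}_{(m)}\big(\widetilde\theta^{(t,m)}\big).
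\end{equation}
We begin with the least squares loss $\mathcal L_{(m)}(\theta)=(2n)^{-1}\sum_{i\in\mathcal S_{(m)}}(Y_i-X_i^\top\theta)^2$. Its Hessian is $\wh\Sigma^{(m)}=n^{-1}\sum_{i\in\mathcal S_{(m)}}X_iX_i^\top$. Stack the estimates into $\wh\theta^{*(t)}\in\mathbb R^{Mp}$. A fixed point $\wh\theta^*$ of (\ref{ngd}) is called an NGD estimator. It satisfies $\wh\theta^{*(t)}-\wh\theta^*=K_p^t(\wh\theta^{*(0)}-\wh\theta^*)$, where
\[
K_p=\diag\big(I_p-\alpha\wh\Sigma^{(1)},\dots,I_p-\alpha\wh\Sigma^{(M)}\big)(W\otimes I_p).
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius.

\subsection{Numerical Convergence}

In Subsections 2.2--2.4 the $X_i$ are independent $N(0,I_p)$ vectors. For a given network, we let $n,p\to\infty$ with $p/n\to\kappa\in[1,\infty)$. There are two natural rates:
\[
r_+=\lim_{t\to\infty}\Big(\lim_{p\to\infty}\|K_p^t\|\Big)^{1/t},\qquad
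r_-=\limsup_{t\to\infty}\Big(\lim_{p\to\infty}p^{-1/2}\|K_p^t\|_F\Big)^{1/t}.
\]
The first describes the worst initial error. The second describes an isotropic random initial error that is independent of the data.

To compute them, take $z\in\mathbb C$ and a complex matrix $h=\diag(h_1,\dots,h_M)$. When the inverse exists, define the $M\times M$ matrices $B$ and $S$ by
\begin{equation}\label{B}
B=\alpha z\{I-zW(I-\alpha h)\}^{-1}W,\qquad S_{mj}=\kappa|h_mB_{mj}|^2.
\end{equation}
We call $h$ \emph{admissible at $z$} if the inverse exists and
\begin{equation}\label{adm}
h_m(1+\kappa B_{mm})=1\quad(1\le m\le M),\qquad\qquad \rho(S)<1.
\end{equation}

\begin{theorem}[Exact Convergence Rate]\label{t1}
For every network and every $\alpha>0$, the inner limits above exist almost surely and are nonrandom. Moreover, $r_-=r_+$. Their common value $r=r(W,\alpha)$ is given by
\[
1/r=\sup\big\{R>0:\ \text{an admissible $h$ exists at every $z$ with }|z|<R\big\}.
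\]
\end{theorem}

See Appendix B.1 for the proof. Suppose that $r<x<1$. By submultiplicativity, almost surely $\|K_p^t\|\le Cx^t$ for all $t$ and all large $p$, where $C$ does not depend on $p$. The NGD estimator then exists, and the algorithm converges to it linearly. In the other direction, $\lim_p\|K_p^t\|\ge r^t$ for every $t$. Thus no smaller rate holds uniformly in the dimension, and if $r>1$ the initial error is amplified by arbitrarily large factors as $p$ grows. We call $\alpha$ \emph{stable} if $r<1$. The quantity $1/(1-r)$ measures the number of iterations needed per constant factor of accuracy.

The two conditions in (\ref{adm}) have different meanings. The entry $B_{mm}$ is a sum over the closed walks through client $m$, so the first condition accounts for the return of a client's own updates. The second requires that the disturbance passed between clients die out.

\subsection{The Optimal Learning Rate and Network}

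We first record what no network can do. Call a network \emph{transitive} if, for any two clients, some permutation preserving $W$ maps one to the other. Put
\[
\beta=\log(1+\sqrt\kappa),\qquad r_*=\frac{\sqrt\kappa}{\sqrt\kappa+\sqrt{D-1}}.
\]

\begin{theorem}[Limits Imposed by the Network]\label{t2}
Assume that every in-degree is at most $D$.

(a) We have $r\ge\max\{1-\alpha,\ \alpha\sqrt{\kappa/D}\}\ge\sqrt\kappa/(\sqrt\kappa+\sqrt D)$.

(b) Suppose that $r\le1$. If the shortest cycle through client $m$ has length $g$, then
\[
\alpha\kappa\,|1-\alpha|^{g-1}(W^g)_{mm}\le2\beta.
\]
In addition, $\alpha\kappa|1-\alpha|(W^2)_{mm}\le2\beta(1+\beta)$ for every $m$.

(c) If the network is transitive and $D\ge2$, then $r\ge r_*$ for every $\alpha$.
\end{theorem}

The proof is in Appendix B.2. Part (b) shows that a single short cycle restricts the learning rate of the entire network. We therefore turn to networks of large girth. For $0\le s<1$, define
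\[
q_m(s)=\sum_{j=1}^M\Big\{\sum_{k\ge1}s^{k-1}(W^k)_{mj}\Big\}^2.
\]
This is the expected discounted number of intersections of two independent random walks started at $m$.

\begin{theorem}[Networks without Short Cycles]\label{t3}
Fix $\kappa\ge1$ and $0<\alpha<1$. Consider a sequence of networks with bounded in-degrees and girth tending to infinity. Assume that $\max_m|q_m(s)-q(s)|\to0$ for some function $q$ and every $s\in[0,1)$. Then
\[
r\longrightarrow\inf\Big\{x>1-\alpha:\ \kappa\alpha^2q\big((1-\alpha)/x\big)<x^2\Big\}.
\]
\end{theorem}

Appendix B.3 contains the proof. The networks need not be balanced.

Call a network \emph{$k$-tree-like} if all in-degrees equal $D$ and, from each client, the walks of lengths $0,\dots,k$ end at distinct clients. Transitive examples exist for every $D$ and $k$. Indeed, the free group on $D$ generators is residually finite, so it has a finite quotient in which the words of length at most $k$ stay distinct. The Cayley digraph of that quotient is an example.

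On a $k$-tree-like network the girth exceeds $k$. The terms of order greater than $k$ change $q_m(s)^{1/2}$ by at most $s^k/(1-s)$. Hence, as $k\to\infty$, Theorem \ref{t3} applies with $q(s)=\sum_{l\ge1}s^{2l-2}D^{-l}=1/(D-s^2)$. It gives
\begin{equation}\label{tree}
r\longrightarrow f(\alpha):=\max\Bigg\{1-\alpha,\ \sqrt{\frac{(1-\alpha)^2+\alpha^2\kappa}{D}}\Bigg\}.
\end{equation}
At $\alpha=1-r_*$ both terms equal $r_*$. This leads to our main conclusion.

\begin{corollary}[Optimal Network]\label{c1}
Fix $D\ge2$.

(a) For every $\kappa\ge1$, the infimum of $r(W,\alpha)$ over all learning rates and all transitive networks of in-degree at most $D$ equals $r_*$.

(b) Let the following suprema range over all learning rates and all networks, of any size, with in-degrees at most $D$. As $\kappa\to\infty$,
\[
\sup\{1-r(W,\alpha)\}\ \sim\ \sup\{\alpha:\ r(W,\alpha)<1\}\ \sim\ \sqrt{\frac{D-1}{\kappa}}.
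\]
\end{corollary}

The corollary is proved in Appendix B.4. The classical condition $\alpha<2/\max_m\|\wh\Sigma^{(m)}\|$ becomes $\alpha<2/(1+\sqrt\kappa)^2$ in our limit. The optimal learning rate exceeds it by a factor of order $\sqrt{\kappa D}$. At the optimum, for large $\kappa$, every client would diverge if it worked alone, and yet the network converges. Two neighbours per client are enough.

\subsection{Network Structures}

We now apply these results to undirected networks and to the two bounded-degree networks recommended by Wu et al.\ (2022). Assume that $\kappa\ge4D$. By Theorem \ref{t2}(a), every stable learning rate satisfies $1-r\le\alpha\le\sqrt{D/\kappa}\le1/2$.

\medskip
{\sc Case 1. (Undirected Network)} Suppose that $a_{mj}=a_{jm}$ and all degrees are at most $D$. For any client $m$, either $w_{mm}\ge1/D$, or $w_{mm}=0$ and $(W^2)_{mm}\ge1/D$. Theorem \ref{t2}(b) gives
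\begin{equation}\label{und}
1-r\le\frac{2D\log(1+\sqrt\kappa)}{\kappa-\sqrt{\kappa D}}.
\end{equation}
This holds for networks of every size, including the best expanders. Other symmetric weights do not help much. They still satisfy $(W^2)_{mm}=\sum_jw_{mj}^2\ge1/D$, so (\ref{und}) holds for them with an extra factor $1+\beta$.

\medskip
{\sc Case 2. (Circle-Type Network)} Client $m$ listens to clients $m+1,\dots,m+D$ modulo $M$. As $M\to\infty$, Theorem \ref{t3} applies, with $q$ computed from the corresponding walk on the integers. After $k$ steps from $0$, this walk lies in $\{1,\dots,Dk\}$. The Cauchy--Schwarz inequality with the vector $(s^{\lceil j/D\rceil-1})_{j\ge1}$ therefore gives $q(s)\ge1/\{D(1-s^2)\}$. The limiting rate satisfies
\begin{equation}\label{circ}
r^2\ge(1-\alpha)^2+\alpha^2\kappa/D\ge\kappa/(\kappa+D).
\end{equation}
So this perfectly balanced network needs order $\kappa/D$ iterations. It has no short cycles, but its walks intersect too often.

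\medskip
{\sc Case 3. (Fixed-Degree Network)} Each client samples $D$ other clients at random. A cycle of length $g$ has weight $D^{-g}$, and Theorem \ref{t2}(b) yields
\begin{equation}\label{girth}
1-r\le\alpha\le(2D)^g\beta/\kappa.
\end{equation}
As $M\to\infty$, the numbers of directed cycles of lengths $l\ge2$ have the usual independent Poisson limits, with means $D^l/l$. The girth is thus bounded in probability, and the best stable learning rate is $O_p(\kappa^{-1}\log\kappa)$. The network looks like a tree from almost every client, but a few exceptional clients prevent the acceleration.

\medskip
The bound (\ref{girth}) holds on every network with in-degrees at most $D$. Keeping the factor $(1-\alpha)^{g-1}$ in Theorem \ref{t2}(b) shows more precisely that, for fixed $D$, a stable learning rate of order $\kappa^{-1/2}$ requires girth at least $\{1/2-o(1)\}\log_D\kappa$. The next subsection shows that this girth also suffices, up to logarithmic factors in the learning rate.

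\subsection{General Loss Functions}

From now on $n$, $p$ and $M$ are finite, and $\kappa=p/n$. Let
\[
\mathcal L_{(m)}(\theta)=n^{-1}\sum_{i\in\mathcal S_{(m)}}\varphi_i(X_i^\top\theta)+\lambda\|\theta\|^2/2,\qquad\lambda\ge0.
\]
The functions $\varphi_i$ may depend on the data in any way. We use three conditions.
\begin{itemize}
\item[(C1)] Each $\varphi_i$ is differentiable, and the difference quotients of $\varphi_i'$ lie in $[\nu,1]$ for some $\nu\ge0$.
\item[(C2)] The $X_i$ are independent, and $E\exp(v^\top X_i)\le\exp(\|v\|^2/2)$ for all $v$. Their distributions may differ.
\item[(C3)] $W$ is doubly stochastic. The clients form $g\ge1$ layers of equal size, and layer $l$ listens only to layer $l+1$ modulo $g$. Also, $N\ge4$ and $\max(n,\log N)\le p\le N/g$. With $J$ the matrix that averages within layers, there is an integer $\tau\in[g,N]$ such that $\|W^\tau(I-J)\|\le1/N$.
\end{itemize}
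Condition (C1) covers least squares, logistic and Huber losses. In (C3), the choice $g=1$ imposes no layering, and $\tau$ is a mixing time. Let $\mu_1$ and $\mu_2$ be the smallest and largest eigenvalues among the $g$ matrices $(g/N)\sum_iX_iX_i^\top$, where each sum runs over one layer. If the covariance matrices are uniformly positive definite and $N/(gp)$ exceeds a large constant, then $\mu_1$ is bounded away from zero with high probability. We measure the returns and the overlap of walks by
\[
\RE(W)=\sum_{k=1}^{\tau-1}\max_m(W^k)_{mm},\qquad
\OV(W)=\sum_{k=1}^{\tau-1}\max_{m,j}(W^k)_{mj}^{1/2},
\]
and we set $\Gamma=\{\tau+\sqrt\kappa\,\OV(W)+\kappa\,\RE(W)\}\log N$.

\begin{theorem}[Numerical Convergence for General Loss Functions]\label{t4}
Assume (C1)--(C3). There are absolute constants $c,C>0$ and an event of probability at least $1-C/N$, determined by the predictors, on which the following holds. If $0<\alpha\le c/\Gamma$, $\alpha\lambda\le1/2$ and $\mu:=\lambda+\nu\mu_1>0$, then (\ref{ngd}) has a unique fixed point $\wh\theta^*$. For every initial value and every $t$,
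\[
\|\wh\theta^{*(t)}-\wh\theta^*\|\le C\kappa\,e^{-\alpha\mu t/4}\,\|\wh\theta^{*(0)}-\wh\theta^*\|.
\]
\end{theorem}

The proof is in Appendix B.5. The quantity $\Gamma$ takes the place of the local curvature $\kappa$. The following network makes it small.

\medskip
{\sc Case 4. (Layered Shift Network)} Let $\kappa>D\ge2$, and take $g=\lceil\frac12\log_D(\kappa D)\rceil$ layers of any width $M_0\ge\kappa$. Client $x$ in layer $l$ listens to the clients
\[
Dx,\ Dx+1,\ \dots,\ Dx+D-1\pmod{M_0}
\]
in layer $l+1$. This is a layered version of the generalized de Bruijn digraph (Imase and Itoh, 1981). Each client has exactly $D$ listeners, so $W$ is doubly stochastic. After $k$ steps, a walk is uniform on $D^k$ consecutive integers reduced modulo $M_0$. Within the layer it reaches, its probabilities differ from $1/M_0$ by at most $D^{-k}$. Hence $\|W^k(I-J)\|\le M_0D^{-k}$, and we may take $\tau=\lceil\log_D(M_0N)\rceil$. Furthermore, $\RE(W)\le2D^{-g}+\tau/M_0$ and $\OV(W)\le4D^{-1/2}+\tau M_0^{-1/2}$. Consequently,
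\begin{equation}\label{gam}
\Gamma\le C\big(\sqrt{\kappa/D}+\log N\big)\log N.
\end{equation}
For $\mu$ of order one, NGD reaches any fixed relative accuracy in $\sqrt{\kappa/D}$ iterations, up to logarithmic factors. This holds even for $n=1$, and it requires only a sample size $N$ of order $p\log\kappa$.

\subsection{The NGD Estimator versus the OLS Estimator}

A larger learning rate is useful only if the resulting estimator remains accurate. Return to least squares, with $\lambda=0$ and $Y_i=X_i^\top\theta_0+\varepsilon_i$. Given the predictors, assume that the errors are uncorrelated, with mean zero and variance $\sigma^2$. Write $E_\varepsilon$ for the conditional expectation and $\wh\theta^*_{\rm ols}$ for $M$ stacked copies of the global OLS estimator.

\begin{theorem}[Statistical Efficiency]\label{t5}
On the event of Theorem \ref{t4}, if $\mu_1>0$ and $0<\alpha\le c/\Gamma$, then
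\[
E_\varepsilon\|\wh\theta^*-\wh\theta^*_{\rm ols}\|^2/M\le C\alpha^2\big(\Gamma^2/\mu_1+\tau^2M\big)\,E_\varepsilon\|\wh\theta_{\rm ols}-\theta_0\|^2.
\]
\end{theorem}

See Appendix B.6. Consider the network of Case 4 with $\mu_1$ bounded below. By (\ref{gam}), the average risk of the clients is asymptotically that of OLS as soon as $\alpha(\sqrt M+\log N)\log N\to0$. Up to logarithms, this is the condition $\alpha=o(M^{-1/2})$ obtained by Wu et al.\ (2022) in fixed dimension. Suppose now that $N/p$ is at most polylogarithmic, so that $M$ and $\kappa$ agree up to logarithms. An efficient estimator is then computed in about $\sqrt M$ iterations. The corresponding bound (\ref{und}) for undirected networks is about $M/D$.

\section{NUMERICAL ILLUSTRATION}

Table 2 evaluates our formulas for $D=2$. No simulation is involved. The first three rows are lower bounds, valid for every stable learning rate. The last row is the limiting value at $\alpha=1-r_*$.

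\begin{table}[h]\centering\small
\caption{The iteration count $1/(1-r)$ for in-degree $D=2$.}
\begin{tabular}{llrrr}\hline
Network&Source&$\kappa=10^2$&$\kappa=10^4$&$\kappa=10^6$\\\hline
Any&Theorem \ref{t2}(a)&$\ge8$&$\ge71$&$\ge708$\\
Undirected&(\ref{und})&$\ge8$&$\ge534$&$\ge36{,}134$\\
Circle-type, $M\to\infty$&(\ref{circ})&$\ge101$&$\ge10{,}001$&$\ge1{,}000{,}001$\\
Tree-like directed&(\ref{tree})&$11$&$101$&$1{,}001$\\\hline
\end{tabular}
\end{table}

\section{CONCLUDING REMARKS}

For locally over-parameterized problems, the network decides how fast NGD can converge. Neither balance nor the spectral gap captures this effect. What matters is how soon a walk returns to its start and how often two walks meet. A directed network that controls both reduces the iteration count from order $p/n$ to order $\sqrt{p/n}$, and no network of the same in-degree does asymptotically better.

Three limitations should be noted. First, the exact rate and the lower bounds are proved for isotropic Gaussian predictors, with the dimension tending to infinity before the number of iterations. They give $\limsup_p\rho(K_p)\le r$, and we do not claim equality. Second, the finite-sample results and the bound (\ref{und}) contain logarithmic factors that may be removable. Third, Theorem \ref{t4} uses the linear predictor structure of the loss. Whether neural networks benefit from directed communication in the same way is open.

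\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bayati, M. and Montanari, A. (2011), ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Transactions on Information Theory}, 57.
\item Capitaine, M. and Donati-Martin, C. (2007), ``Strong asymptotic freeness for Wigner and Wishart matrices,'' \emph{Indiana University Mathematics Journal}, 56.
\item de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995), ``Decoupling inequalities for the tail probabilities of multivariate $U$-statistics,'' \emph{Annals of Probability}, 23.
\item Fan, Z., Sun, Y. and Wang, Z. (2021), ``Principal components in linear mixed models with general bulk,'' \emph{Annals of Statistics}, 49.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012), ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electronic Communications in Probability}, 17.
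\item Imase, M. and Itoh, M. (1981), ``Design to minimize diameter on building-block network,'' \emph{IEEE Transactions on Computers}, 30.
\item Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M. and Stich, S. U. (2020), ``A unified theory of decentralized SGD with changing topology and local updates,'' arXiv:2003.10422.
\item Larsson, E. G. and Michelusi, N. (2025), ``Unified analysis of decentralized gradient descent: a contraction mapping framework,'' arXiv:2503.14353.
\item Lehner, F. (1999), ``Computing norms of free operators with matrix coefficients,'' \emph{American Journal of Mathematics}, 121.
\item Lessard, L., Recht, B. and Packard, A. (2016), ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM Journal on Optimization}, 26.
\item Liang, Y., Sun, Y., Cao, X. and Shen, L. (2026), ``Stability and generalization of push-sum based decentralized optimization over directed graphs,'' arXiv:2602.20567.
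\item Nedi\'c, A. and Ozdaglar, A. (2009), ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, 54.
\item Scaman, K., Bach, F., Bubeck, S., Lee, Y. T. and Massouli\'e, L. (2017), ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' arXiv:1702.08704.
\item Tropp, J. A. (2012), ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12.
\item Versini, L., Mangold, P. and Dieuleveut, A. (2026), ``Tight analysis of decentralized SGD: a Markov chain perspective,'' arXiv:2601.07021.
\item Vogels, T., Hendrikx, H. and Jaggi, M. (2022), ``Beyond spectral gap: the role of the topology in decentralized learning,'' \emph{Advances in Neural Information Processing Systems}, 35.
\item Voiculescu, D. V., Dykema, K. J. and Nica, A. (1992), \emph{Free Random Variables}, American Mathematical Society.
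\item Wu, S., Huang, D. and Wang, H. (2022), ``Network gradient descent algorithm for decentralized federated learning,'' arXiv:2205.08364.
\item Ye, H., Luo, L., Zhou, Z. and Zhang, T. (2023), ``Multi-consensus decentralized accelerated gradient descent,'' \emph{Journal of Machine Learning Research}, 24.
\item Yuan, K., Ling, Q. and Yin, W. (2016), ``On the convergence of decentralized gradient descent,'' \emph{SIAM Journal on Optimization}, 26.
\end{list}}

\appendix
\section{APPENDIX: TECHNICAL LEMMAS}

\subsection{The limiting operator}

We use the Fock space model of free probability (Voiculescu, Dykema and Nica, 1992). Its use for operators with matrix coefficients follows Lehner (1999). The equations in (\ref{adm}) are a matrix version of the Marchenko--Pastur equation.

Let $\mathcal F$ be the Hilbert space whose orthonormal basis consists of the finite words $\omega$ over $\{1,\dots,M\}$, including the empty word $\emptyset$. Define $\ell_m\omega=m\omega$, so that $\ell_m^*\ell_j=\delta_{mj}I$. Put
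\[
H_m=(I+\sqrt\kappa\,\ell_m)(I+\sqrt\kappa\,\ell_m^*).
\]
These operators are free in the vector state of $\emptyset$. On the span of $\emptyset,m,mm,\dots$, the operator $H_m$ is the Jacobi matrix with diagonal $1,1+\kappa,1+\kappa,\dots$ and off-diagonal entries $\sqrt\kappa$. Its law is therefore Marchenko--Pastur with ratio $\kappa$. By induction on word length, $\emptyset$ is cyclic for the algebra generated by the $H_m$. So this is the GNS representation of a free Marchenko--Pastur family. We need the following known result.

\begin{lemma}[Strong asymptotic freeness]\label{l1}
Under the Gaussian assumptions of Subsection 2.2, let $\Psi$ be a noncommutative polynomial with $M\times M$ matrix coefficients. Almost surely, $\|\Psi(\wh\Sigma^{(1)},\dots,\wh\Sigma^{(M)})\|\to\|\Psi(H_1,\dots,H_M)\|$ and
\[
p^{-1}\operatorname{tr}\Psi(\wh\Sigma^{(1)},\dots,\wh\Sigma^{(M)})\to\sum_m\big\langle\Psi(H_1,\dots,H_M)(e_m\otimes\emptyset),\,e_m\otimes\emptyset\big\rangle.
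\]
\end{lemma}

For complex Wishart matrices this is due to Capitaine and Donati-Martin (2007). The real case follows from the strong asymptotic freeness of GOE and deterministic matrices (Fan, Sun and Wang, 2021), since each local design is an off-diagonal block of a GOE matrix of order $n+p$.

We work on $\mathbb C^M\otimes\mathcal F$ and identify an $M\times M$ matrix $F$ with $F\otimes I$. Let $E_m=e_me_m^\top$ and $\iota x=x\otimes\emptyset$. Define
\[
L=\sum_mE_m\otimes\ell_m,\qquad H=\sum_mE_m\otimes H_m=(I+\sqrt\kappa L)(I+\sqrt\kappa L^*),\qquad K=(I-\alpha H)W.
\]
By Lemma \ref{l1} and Gelfand's formula,
\begin{equation}\label{rpm}
r_+=\rho(K),\qquad r_-=\limsup_t\|K^t\iota\|_F^{1/t}\le r_+.
\end{equation}
The operator $L$ commutes with diagonal matrices, and
\begin{equation}\label{key}
L^*FL=\diag(F),
\end{equation}
where $\diag(F)$ is the diagonal part of $F$. Let $F^\circ$ be the matrix with entries $|F_{mj}|^2$. By (\ref{key}) and induction, $\{(LF)^t\}^*(LF)^t$ is a positive semidefinite $M\times M$ matrix with diagonal $\one^\top(F^\circ)^t$. Its norm and its trace differ by a factor of at most $M$. Hence
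\begin{equation}\label{rad}
\|(LF)^t\iota\|_F^2=\one^\top(F^\circ)^t\one,\qquad \rho(LF)=\rho(L^*F)=\rho(F^\circ)^{1/2}.
\end{equation}
For $L^*F$ we used $\rho(L^*F)=\rho(F^*L)=\rho(LF^*)$. Below, we write $P=zW(I-\alpha h)$, so that (\ref{B}) reads $(I-P)B=\alpha zW$.

\begin{lemma}\label{l2}
If an admissible $h$ exists at $z$, then $I-zK$ is invertible.
\end{lemma}

\begin{proof}
We repeatedly use the fact that $I+FG$ is invertible if and only if $I+GF$ is. Since
\[
I-zW(I-\alpha H)=(I-P)+\alpha zW(H-h)=(I-P)\{I+B(H-h)\},
\]
it suffices to invert $I+(H-h)B$. We claim that
\begin{equation}\label{fac}
I+(H-h)B=(I+\sqrt\kappa L^*hB)(I+\kappa LL^*B)(I+\sqrt\kappa LhB).
\end{equation}
Let $b=\diag(B)$, so that $h(I+\kappa b)=I$. By (\ref{key}), the product of the first two factors is
\[
I+\kappa LL^*B+\sqrt\kappa\,h(I+\kappa b)L^*B=I+\kappa LL^*B+\sqrt\kappa L^*B.
\]
Multiplying by the third factor adds $\sqrt\kappa L(I+\kappa b)hB+\kappa bhB=\sqrt\kappa LB+(I-h)B$. This proves (\ref{fac}). The outer factors are invertible by (\ref{rad}), because $(\sqrt\kappa\,hB)^\circ=S$ and $\rho(S)<1$. The middle factor is invertible because $I+\kappa L^*BL=h^{-1}$ is.
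\end{proof}

\begin{lemma}\label{l3}
On the disc $|z|<1/r_-$ there is an analytic function $h(z)$ that is admissible at every $z$ and has $h(0)=I$. Each $h_m$ is zero-free and satisfies $|1-h_m|<\sqrt\kappa$. On a transitive network, all the $h_m$ coincide.
\end{lemma}

\begin{proof}
The series $V(z)=\alpha zW\sum_{t\ge0}z^tK^t\iota$ converges on the disc. Write $V_\omega(z)\in\mathbb C^{M\times M}$ for its component at the word $\omega$. For small $z$, it is the unique solution of
\begin{equation}\label{V}
(I-zW+\alpha zWH)V=\alpha zW\iota.
\end{equation}

\emph{Step 1: small $z$.} The implicit function theorem gives a unique analytic $h(z)$ near $I$ with $h_m(1+\kappa B_{mm})=1$ for all $m$. Here $B=O(z)$. We claim that
\begin{equation}\label{rec}
V_\emptyset=B,\qquad V_{m\omega}=-\sqrt\kappa\,BE_mhV_\omega.
\end{equation}
The family defined by (\ref{rec}) satisfies $hV_{m_k\cdots m_1}=(-\sqrt\kappa)^k(hB)E_{m_k}(hB)\cdots E_{m_1}(hB)$. Therefore
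\begin{equation}\label{sum}
\sum_{|\omega|=k}\|hV_\omega\|_F^2=\kappa^{-1}\one^\top S^{k+1}\one,
\end{equation}
and the family is square summable for small $z$. Next,
\[
\{(I+\sqrt\kappa L^*)V\}_\omega=V_\omega+\sqrt\kappa\sum_mE_mV_{m\omega}=\{I-\kappa\diag(B)h\}V_\omega=hV_\omega.
\]
Thus $(HV)_\emptyset=hB$ and $(HV)_{m\omega}=hV_{m\omega}+\sqrt\kappa E_mhV_\omega$. At $\emptyset$, the left side of (\ref{V}) is $(I-P)B=\alpha zW$. At $m\omega$, it is $(I-P)V_{m\omega}+\alpha z\sqrt\kappa\,WE_mhV_\omega=0$. This proves the claim.

\emph{Step 2: continuation.} Define $B(z)=V_\emptyset(z)$ on the whole disc. The identity
\[
(1+\kappa B_{mm})(V_m)_{mm}=-\sqrt\kappa B_{mm}^2
\]
holds near zero by (\ref{rec}), and hence on the disc. A zero of $1+\kappa B_{mm}$ would force $B_{mm}=0$, which is impossible. So $h_m=1/(1+\kappa B_{mm})$ is analytic and zero-free. The identities (\ref{rec}), (\ref{sum}) and $(I-P)B=\alpha zW$ now hold on the whole disc. The last one gives
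\[
(I-P)\{I+B(I-\alpha h)/\alpha\}=I,
\]
so $I-P$ is invertible. Since $V(z)$ is square summable, (\ref{sum}) implies $\rho(S)<1$. In particular, $|1-h_m|^2/\kappa=S_{mm}<1$. On a transitive network, the uniqueness in Step 1 shows that the $h_m$ agree near zero, and hence everywhere.
\end{proof}

\begin{lemma}\label{l4}
Let $0<\alpha<1$ and $0<z<1/r_-$. Let $h_-$ and $h_+$ be the smallest and largest of the real numbers $h_m(z)$ in Lemma \ref{l3}. Then $0<h_-\le h_+\le1$, the number $s=z(1-\alpha h_+)$ is less than one, and
\[
\kappa(\alpha zh_-)^2\min_mq_m(s)<1.
\]
If the in-degrees are at most $D$, then $q_m(s)\ge1/(D-s^2)$ for all $s\in[0,1)$.
\end{lemma}

\begin{proof}
The two strict inequalities $\alpha\max_mh_m<1$ and $\rho(P)<1$ hold at $z=0$. While they hold, $P$ and $B=\alpha z\sum_kP^kW$ are entrywise nonnegative, so $0<h_m\le1$. Suppose that one of them first fails at some $z_0<1/r_-$. By continuity, $\alpha h_m(z_0)\le\alpha<1$. Hence $P(z_0)\ge0$ and $\rho\{P(z_0)\}=1$. The Perron--Frobenius theorem then makes $I-P(z_0)$ singular, contrary to admissibility. So both inequalities hold on $[0,1/r_-)$.

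Entrywise we have $P\ge sW$. Thus $s\le\rho(P)<1$ and $B\ge\alpha z\sum_{k\ge1}s^{k-1}W^k$. The first claim follows because $\rho(S)$ is at least the smallest row sum of $S$. Finally, each row of $W^k$ is a probability vector with at most $D^k$ nonzero entries. Dropping the nonnegative cross terms gives $q_m(s)\ge\sum_{k\ge1}s^{2k-2}D^{-k}$.
\end{proof}

\subsection{Two finite-sample lemmas}

Here an $M\times M$ matrix $F$ is identified with $F\otimes I_p$. Let $\X\in\mathbb R^{N\times Mp}$ be block diagonal, where the $m$th block has rows $n^{-1/2}X_i^\top$ for $i\in\mathcal S_{(m)}$. Put $Q=I-J$. Under (C3), the matrix $W$ has norm one, commutes with $J$, and permutes the layers cyclically on the range of $J$. For $a$ in that range, $\mu_1\|a\|^2\le\|\X a\|^2\le\mu_2\|a\|^2$. Define
\[
\Lambda=\sum_{k\ge1}2^{k/\tau}\|\X W^kQ\X^\top\|.
\]
The next lemma adapts the circle criterion of control theory; see Lessard, Recht and Packard (2016) for its use in optimization. The point is to apply it to the fitted values rather than to the parameters.

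\begin{lemma}\label{l5}
Assume (C3) and $\alpha(\tau\mu_2+\Lambda)\le1/8$. Let $\delta_{t+1}=(I-\alpha\X^\top\Phi_t\X)W\delta_t$, where the $\Phi_t$ are diagonal with entries in $[\nu,1]$. With $A=1+64\alpha\tau\|\X\|^2$, we have
\[
\|\delta_T\|\le4A(1-\alpha\nu\mu_1/2)^{T/2}\|\delta_0\|\qquad\text{for all }T.
\]
\end{lemma}

\begin{proof}
Let $s=(1-\alpha\nu\mu_1/2)^{-1/2}$. Since $\alpha\tau\mu_2\le1/8$, we have $s^2\le16/15$ and $s^\tau\le2$. As $\|W^\tau Q\|\le1/4$, it follows that
\begin{equation}\label{mix}
s^k\|W^kQ\|\le2,\qquad\sum_{k\ge0}s^{2k}\|W^kQ\|^2\le6\tau.
\end{equation}
Put $a_t=J\delta_t$, $y_t=\X W\delta_t$, $u_t=\Phi_ty_t$ and $\xi_t=\X WQ\delta_t$. Then $a_{t+1}=Wa_t-\alpha J\X^\top u_t$ and $\X Wa_t=y_t-\xi_t$. Therefore
\[
\|a_{t+1}\|^2\le\|a_t\|^2-2\alpha\langle u_t,y_t\rangle+2\alpha\langle u_t,\xi_t\rangle+\alpha^2\mu_2\|u_t\|^2.
\]
We use the three inequalities
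\begin{gather*}
2\langle u_t,y_t\rangle\ge\|u_t\|^2+\nu\|y_t\|^2,\qquad
\|y_t\|^2\ge\mu_1\|a_t\|^2/2-\|\xi_t\|^2,\\
2\langle u_t,\xi_t\rangle\le\|u_t\|^2/4+4\|\xi_t\|^2.
\end{gather*}
Together with $\alpha\mu_2\le1/8$, they give
\begin{equation}\label{en}
\|a_{t+1}\|^2\le s^{-2}\|a_t\|^2+5\alpha\big(\|\xi_t\|^2-\|u_t\|^2/8\big).
\end{equation}
The other component is
\begin{equation}\label{Q}
Q\delta_t=W^tQ\delta_0-\alpha\sum_{k=1}^tW^{k-1}Q\X^\top u_{t-k}.
\end{equation}
Let $U^2=\sum_{t<T}s^{2t}\|u_t\|^2$. Apply $\X W$ to (\ref{Q}). Young's convolution inequality, (\ref{mix}) and $\alpha\Lambda\le1/8$ yield
\[
\sum_{t<T}s^{2t}\|\xi_t\|^2\le12\tau\|\X\|^2\|\delta_0\|^2+U^2/32.
\]
Multiply (\ref{en}) by $s^{2t+2}$ and sum over $t<T$. The result is
\[
s^{2T}\|a_T\|^2+\alpha U^2/4\le A\|\delta_0\|^2.
\]
By (\ref{Q}), (\ref{mix}) and the Cauchy--Schwarz inequality,
\[
s^T\|Q\delta_T\|\le2\|\delta_0\|+\alpha s\sqrt{6\tau}\,\|\X\|\,U\le(2+A)\|\delta_0\|.
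\]
The lemma follows because $\sqrt A+2+A\le4A$.
\end{proof}

\begin{lemma}\label{l6}
Assume (C2) and $\max(n,\log N)\le p\le N$. For a fixed $F\in\mathbb R^{M\times M}$, let $|F|$ be the largest Euclidean norm of a row or column. With probability at least $1-CN^{-3}$, we have $\max_i\|X_i\|^2\le Cp$ and
\begin{align}
\|F\X^\top\|^2&\le C\big(\|F\|^2+\kappa|F|^2\log N\big),\label{r1}\\
\|\X F\X^\top\|&\le C\Big\{\|F\|+\big(\sqrt\kappa\,|F|+\kappa\max_m|F_{mm}|\big)\log N\Big\}.\label{r2}
\end{align}
\end{lemma}

\begin{proof}
We use three published inequalities.
\begin{itemize}
\item[(i)] For a fixed matrix $G$, we have $\|GX_i\|^2\le2\|G\|_F^2+3u\|G\|^2$ with probability at least $1-e^{-u}$ (Hsu, Kakade and Zhang, 2012).
\item[(ii)] For independent $v_i\in\mathbb R^d$, $b>0$ and $y\ge2e\|\sum_iEv_iv_i^\top\|$,
\[
\Pr\Big(\Big\|\sum_iv_iv_i^\top\Big\|>y\Big)\le d\,2^{-y/b}+\Pr\big(\max_i\|v_i\|^2>b\big).
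\]
This is the matrix Chernoff bound (Tropp, 2012), applied to $v_i1\{\|v_i\|^2\le b\}$.
\item[(iii)] For independent $Z_m$, an independent copy $(Z_m')$ and matrix-valued kernels $f_{mj}$,
\[
\Pr\Big(\Big\|\sum_{m\ne j}f_{mj}(Z_m,Z_j)\Big\|\ge y\Big)\le C\Pr\Big(C\Big\|\sum_{m\ne j}f_{mj}(Z_m,Z_j')\Big\|\ge y\Big)
\]
(de la Pe\~na and Montgomery-Smith, 1995).
\end{itemize}
The bound on $\|X_i\|^2$ is (i) with $u=4\log N$. The columns of $F\X^\top$ are the independent vectors $v_i=n^{-1/2}Fe_m\otimes X_i$, for $i\in\mathcal S_{(m)}$. They satisfy $\sum_iEv_iv_i^\top\preceq FF^\top\otimes I_p$, and $\|v_i\|^2\le C\kappa|F|^2$ on the preceding event. Since $Mp\le N^2$, (ii) gives (\ref{r1}). Taking $F=I$ gives $\|\X\|^2\le C\kappa\log N$.

The diagonal part of $F$ contributes at most $\max_m|F_{mm}|\,\|\X\|^2$ to (\ref{r2}). The off-diagonal part $F_0$ satisfies $\|F_0\|\le2\|F\|$ and $|F_0|\le|F|$. By (iii), it suffices to bound $\X F_0\X'^\top$, where $\X'$ is an independent copy of $\X$. Condition on an $\X'$ that satisfies the bounds already proved. The rows are then the independent vectors $v_i=G_mX_i$, for $i\in\mathcal S_{(m)}$, where $G_m=n^{-1/2}\X'(F_0^\top e_m\otimes I_p)$. We have
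\[
\Big\|\sum_iEv_iv_i^\top\Big\|\le\Big\|n\sum_mG_mG_m^\top\Big\|=\|F_0\X'^\top\|^2,\qquad\|G_m\|_F^2\le C\kappa|F|^2.
\]
By (i), $\max_i\|v_i\|^2\le C\kappa|F|^2\log N$ with probability at least $1-N^{-3}$. Then (ii) and (\ref{r1}) give $\|\X F_0\X'^\top\|^2\le C(\|F\|^2+\kappa|F|^2\log^2N)$, with the required probability.
\end{proof}

\section{APPENDIX: PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{t1}}

The limits exist by Lemma \ref{l1}. Let $R_*$ be the supremum in the theorem. Lemma \ref{l3} gives $R_*\ge1/r_-$. Lemma \ref{l2} gives $r_+=\rho(K)\le1/R_*$. Since $r_-\le r_+$ by (\ref{rpm}), we conclude that $r_-=r_+=1/R_*$.\qed

\subsection{Proof of Theorem \ref{t2}}

(a) The only term of $K$ that lengthens a word is $-\alpha\sqrt\kappa LW$. So the component of $K^t\iota$ on words of length $t$ is $(-\alpha\sqrt\kappa LW)^t\iota$. Every row sum of $W^\circ$ is at least $1/D$. By (\ref{rad}), $\|K^t\iota\|_F^2\ge(\alpha^2\kappa/D)^t$, and thus $r\ge\alpha\sqrt{\kappa/D}$. For $\alpha<1$, Lemma \ref{l4} gives $z(1-\alpha)<1$ for all $0<z<1/r$, so $r\ge1-\alpha$. For $\alpha\ge1$ this bound is trivial. The last inequality in (a) follows by equating the two bounds.

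(b) By Lemma \ref{l3}, the function $\log h_m(z)=\sum_{k\ge1}\eta_kz^k$ is analytic on the unit disc and has real part at most $\beta$. Carath\'eodory's coefficient inequality gives
\begin{equation}\label{car}
|\eta_k|\le2\beta\qquad(k\ge1).
\end{equation}
Near zero, $B=\alpha\sum_{k\ge1}z^k\{W(I-\alpha h)\}^{k-1}W$ and $h=I+O(z)$. No closed walk through $m$ is shorter than $g$, so
\[
B_{mm}=\alpha(1-\alpha)^{g-1}(W^g)_{mm}z^g+O(z^{g+1}).
\]
Since $\log h_m=-\log(1+\kappa B_{mm})$, we get $\eta_k=0$ for $k<g$ and $\eta_g=-\alpha\kappa(1-\alpha)^{g-1}(W^g)_{mm}$. This proves the first inequality. For the second, compare the coefficients of $z^2$ in $1+\kappa B_{mm}=\exp(-\log h_m)$. This gives $\alpha\kappa(1-\alpha)(W^2)_{mm}=-\eta_2+\eta_1^2/2$, and (\ref{car}) applies.

(c) If $\alpha\ge1$, then $r\ge\sqrt{\kappa/D}\ge r_*$ by (a). Let $\alpha<1$ and $0<z<1/r$. All the $h_m(z)$ coincide, and $a=\alpha h_1(z)$ lies in $(0,1)$. Lemma \ref{l4} gives
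\[
z(1-a)<1,\qquad\kappa a^2z^2<D-z^2(1-a)^2.
\]
These inequalities say that $1/z>f(a)$, with $f$ as in (\ref{tree}). It remains to check that $f\ge r_*$. If $a\le1-r_*$, the first term of $f(a)$ is at least $r_*$. The second term equals $r_*$ at $a=1-r_*$ and increases for $a\ge1/(1+\kappa)$. Since $1-r_*\ge1/(1+\kappa)$, it is at least $r_*$ for $a\ge1-r_*$. Letting $z\uparrow1/r$ completes the proof.\qed

\subsection{Proof of Theorem \ref{t3}}

Let $x_*$ be the infimum in the theorem, and let $g$ be the girth. Each $q_m$ is convex and nondecreasing, and is bounded below by Lemma \ref{l4}. Hence $q$ is positive, nondecreasing and continuous on $(0,1)$. The function $x\mapsto q\{(1-\alpha)/x\}/x^2$ is therefore strictly decreasing.

\emph{Upper bound.} Fix $x>x_*$. Choose $\epsilon>0$ such that $s=(1-\alpha+\alpha\epsilon)/x<1$ and $\kappa\alpha^2(1+\epsilon)^2q(s)<x^2$. Let $|z|\le1/x$, and let $h$ lie in the polydisc $\max_m|h_m-1|\le\epsilon$. The Neumann series for (\ref{B}) converges, and
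\[
|B_{mj}|\le\frac\alpha x\sum_{k\ge1}s^{k-1}(W^k)_{mj},\qquad|B_{mm}|\le\frac{\alpha s^{g-1}}{x(1-s)}.
\]
For large $g$, the continuous map $h\mapsto\{I+\kappa\diag(B)\}^{-1}$ sends the polydisc into itself. Brouwer's theorem provides a fixed point. At that point, the row sums of $S$ are at most $\kappa\alpha^2(1+\epsilon)^2\max_mq_m(s)/x^2$, which is eventually less than one. These estimates are uniform in $z$. By Theorem \ref{t1}, $r\le x$ eventually.

\emph{Lower bound.} Suppose that $r\le x'$ along a subsequence, and fix $x>x'$. By Theorem \ref{t2}(a), $x>1-\alpha$. On $|z|<1/x'$, the function $1-h_m$ is bounded by $\sqrt\kappa$ and vanishes to order at least $g$ at the origin. The Schwarz lemma gives $|1-h_m(1/x)|\le\sqrt\kappa(x'/x)^g\to0$. Apply Lemma \ref{l4} at $z=1/x$, where $s\ge(1-\alpha)/x$, and pass to the limit. We obtain $\kappa\alpha^2q\{(1-\alpha)/x\}\le x^2$, so $x\ge x_*$. Letting $x\downarrow x'$ shows that $\liminf r\ge x_*$.\qed

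\subsection{Proof of Corollary \ref{c1}}

Part (a) follows from Theorem \ref{t2}(c) and from (\ref{tree}) at $\alpha=1-r_*$. The same networks give both lower bounds in (b), since $1-r_*\sim\sqrt{(D-1)/\kappa}$.

For the upper bounds, recall that $1-r\le\alpha$. It thus suffices to prove that $\limsup\kappa\alpha^2\le D-1$ along any sequence with $\kappa\to\infty$ and $r(W,\alpha)<1$. We may assume that $\alpha\ge\kappa^{-3/4}$. By Theorem \ref{t2}(a), $\alpha\to0$. By (\ref{girth}), the girth satisfies $(2D)^g\ge\kappa^{1/4}/\beta$. Hence $g\ge c_D\log\kappa$ for some $c_D>0$ and all large $\kappa$.

Fix $z\in(0,1)$. Since $\eta_k=0$ for $k<g$, (\ref{car}) gives
\[
\max_m|\log h_m(z)|\le2\beta z^g/(1-z)\to0.
\]
Lemma \ref{l4} now yields $\limsup\kappa\alpha^2\le(D-z^2)/z^2$. Let $z\uparrow1$.\qed

\subsection{Proof of Theorem \ref{t4}}

Apply Lemma \ref{l6} to $F=I$, $F=J$ and $F=W^k$ for $1\le k<\tau$. Since $\tau\le N$, all the bounds hold together with probability at least $1-C/N$. On this event, $\|\X\|^2\le C\kappa\log N$. Also $\mu_2=\|J\X^\top\|^2\le C\log N$, because $\kappa|J|^2=pg/N\le1$.

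For $k<\tau$, we have $\|\X W^kQ\X^\top\|\le\|\X W^k\X^\top\|+\mu_2$. Double stochasticity gives $|W^k|^2\le\max_{m,j}(W^k)_{mj}$. By (\ref{r2}), these terms contribute at most $C\Gamma$ to $\Lambda$. The terms with $k\ge\tau$ contribute at most
\[
\tau\|\X\|^2\sum_{j\ge1}2^{j+1}N^{-j}\le8\tau\|\X\|^2/N\le C\tau\log N.
\]
Hence
\begin{equation}\label{Lam}
\tau\mu_2+\Lambda\le C\Gamma.
\end{equation}

Let $\delta_t$ be the difference of two NGD trajectories. By (C1),
\[
\delta_{t+1}=\{(1-\alpha\lambda)I-\alpha\X^\top\Phi_t\X\}W\delta_t,
\]
where $\Phi_t$ is diagonal with entries in $[\nu,1]$. The sequence $(1-\alpha\lambda)^{-t}\delta_t$ obeys the recursion of Lemma \ref{l5}, with learning rate $\alpha/(1-\alpha\lambda)\in[\alpha,2\alpha]$. By (\ref{Lam}), that lemma applies if $c$ is small enough. Its constant satisfies $A\le C\kappa$, because $\alpha\tau\log N\le c$. We obtain $\|\delta_t\|\le C\kappa e^{-\alpha\mu t/4}\|\delta_0\|$. A power of the NGD map is therefore a contraction, so the map has a unique fixed point. Taking one trajectory to be this fixed point completes the proof.\qed

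\subsection{Proof of Theorem \ref{t5}}

Let $J_0=M^{-1}\one\one^\top$. Let $F$ be the inverse of $I-W$ on the range of $I-J_0$, extended by zero. On the range of $Q$, we have $F=\sum_{k\ge0}W^kQ$, which has norm at most $2\tau$. On the range of $J-J_0$, the matrix $W$ is a cyclic shift of order $g$, so $F$ has norm at most $g/4\le\tau$ there. Thus $\|F\|\le2\tau$, and $G=\X WF\X^\top$ satisfies $\|G\|\le\tau\mu_2+\Lambda$. In particular, $\|G\|\le C\Gamma$ and $\alpha\|G\|\le1/8$.

Put $y=n^{-1/2}(Y_1,\dots,Y_N)^\top$ and $u=\X W\wh\theta^*-y$. The fixed point equation is $(I-W)\wh\theta^*=-\alpha\X^\top u$. It implies
\[
J_0\X^\top u=0,\qquad(I-J_0)\wh\theta^*=-\alpha F\X^\top u,\qquad u=\X J_0\wh\theta^*-\alpha Gu-y.
\]
Let $\Pi$ be the projection onto the orthogonal complement of the range of $\X J_0$. Then $\Pi u=u$, $\Pi y=n^{-1/2}\Pi\varepsilon$ and $(I-\Pi)y=\X\wh\theta^*_{\rm ols}$. Applying $\Pi$ and $I-\Pi$ to the equation for $u$ gives
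\[
u=-n^{-1/2}(I+\alpha\Pi G\Pi)^{-1}\Pi\varepsilon,\qquad
\X(J_0\wh\theta^*-\wh\theta^*_{\rm ols})=\alpha(I-\Pi)Gu.
\]
The first identity shows that $E_\varepsilon uu^\top\preceq(2\sigma^2/n)I$. The projection $I-\Pi$ has rank $p$, and $\|\X\|_F^2\le CMp$. Therefore
\[
E_\varepsilon\|J_0\wh\theta^*-\wh\theta^*_{\rm ols}\|^2\le\frac{C\alpha^2\Gamma^2\sigma^2p}{n\mu_1},\qquad
E_\varepsilon\|(I-J_0)\wh\theta^*\|^2\le\frac{C\alpha^2\tau^2M\sigma^2p}{n}.
\]
Add these two orthogonal contributions and divide by $M$. The sum is at most $C\alpha^2(\Gamma^2/\mu_1+\tau^2M)\sigma^2p/N$. Finally, with $\wh\Sigma=N^{-1}\sum_iX_iX_i^\top$,
\[
E_\varepsilon\|\wh\theta_{\rm ols}-\theta_0\|^2=\frac{\sigma^2\operatorname{tr}(\wh\Sigma^{-1})}{N}\ge\frac{\sigma^2p^2}{N\operatorname{tr}\wh\Sigma}\ge\frac{\sigma^2p}{CN}.
\]
This completes the proof.\qed

\end{document}
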